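# Without Inverse Propensity Scoring, SGD Can Follow Any Dynamics in Realizable Deep Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard agent for stochastic contextual bandits (SCB) fits a neural reward function by stochastic gradient descent (SGD) and acts almost greedily on it. Zhu et al. (2021) asked whether and where such agents converge, and gave an answer for gradients corrected by inverse propensity scoring (IPS). The correction is often omitted, and it looks unnecessary when the network can represent the true rewards. We prove that omitting it can be fatal. We construct a two-armed problem with i.i.d. contexts that a one-hidden-layer convolutional ReLU network represents exactly. With small initial weights and step sizes, uncorrected SGD oscillates forever with high probability, and its average regret is at least 0.99 out of 1. The same problem defeats every exploration rule that becomes greedy in the limit, while SGD with IPS converges to the true rewards. More generally, the predictions can be made to follow any prescribed dynamical system, even with clipped or tempered weights. Finally, among smooth preconditioners in dimension at least four, exactly the time-warped mirror descents exclude this failure.

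## Introduction

In an SCB, an agent receives i.i.d. contexts $d_t\sim\mathcal D$ and picks actions $a_t$. It sees only the reward $r_t\in[0,1]$ of the chosen action, whose conditional mean is $\mu_{a_t}(d_t)$. Two actions suffice for this paper. In deep SCB, the means are estimated by a neural network $f_a(d;x)$.

**Definition 1 (Realizable Instance).** An instance is *realizable* if some $x^*$ satisfies $\mu_a(d)=f_a(d;x^*)$ for all $d$ and $a$.

We measure the agent by its regret and by its full-feedback objective,
$$\mathrm{Reg}_T=\sum_{t\le T}\big(\max_a\mu_a(d_t)-\mu_{a_t}(d_t)\big),\qquad F(x)=\mathbb E_d\sum_a\big(f_a(d;x)-\mu_a(d)\big)^2 .$$

Zhu et al. (2021) pointed out that the convergence of SGD-trained agents had hardly been examined. Their algorithm divides each gradient by the probability of the chosen action. This makes the update an unbiased gradient of $F$, at the price of a variance that grows as exploration fades.

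Regression-based agents commonly leave the weights out (Riquelme, Tucker, and Snoek 2018; Foster and Rakhlin 2020; Deb et al. 2024). Under realizability there is a good reason: the same $x^*$ minimizes the squared loss of every policy, so the choice of data causes no bias. One might therefore expect that if SGD succeeds under each fixed exploratory policy, it also succeeds when the policy follows the network. We show that this is false.

**Contributions.**

- We give a realizable instance on which uncorrected SGD never converges and has almost the largest possible regret (Theorem 1). Neither misspecification, bootstrapping nor an adversary is involved. Exploring at a constant rate does not prevent the failure.
- We show that the long-run behavior is essentially unrestricted. The predictions can follow any prescribed dynamical system, to any accuracy (Theorem 2).
- On the same instances and from the same initial weights, SGD finds the true rewards under IPS, and also under any fixed exploratory policy (Theorem 3). For $\epsilon$-greedy agents, IPS is the only propensity-based weighting that always does so (Corollary 1).
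- We determine which smooth training geometries are safe without IPS (Theorem 4).

**Related Work.** For linear reward functions, SGD with $\epsilon$-greedy exploration is well understood (Shen, Zhang, and Zhou 2026). Regret bounds are also known for very wide networks that stay near their initialization (Zhou, Li, and Gu 2020; Deb et al. 2024). Our results concern small initialization, where the network learns its features.

Known instabilities have other causes. Guo and Xu (2026) exhibit unstable bandit policies under misspecification, and note that estimating equations are consistent without weights when the model is well specified. The examples of Tsitsiklis and Van Roy (1997) and Gopalan and Thoppe (2022) use bootstrapped targets. Those of Young and Sutton (2020) use approximation error.

The closest mechanism is that of Barakat et al. (2026). They give a reparameterization without Hessian structure on which *adversarial* losses force linear regret on online gradient descent. Here the network is standard, the environment is i.i.d. and realizable, and the agent's own policy supplies the forcing.

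Several ingredients are borrowed. The conservation law for the weights is due to Du, Hu, and Lee (2018), and the resulting preconditioner to Arora, Cohen, and Hazan (2018). Time-warped mirror descent is from Azulay et al. (2021), who also observe that different neurons need different warps. Producing net motion from loops is classical in nonholonomic control (Brockett 1983), and its link with integrating factors goes back to Carathéodory (1909). Andrade, Frongillo, and Piliouras (2021) prove a universality theorem for learning in games.

**Organization.** The problem formulation section describes the network and the agents. The next section presents the construction, and the theoretical analysis section states the theorems. We close with limitations and future work. All proofs are in the appendices.

## The Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for coordinate vectors and $\mathbf 1$ for the all-ones vector. A dot denotes a derivative in continuous time $s$. Statements about derivatives of paths hold almost everywhere.

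A context $d=(X_1,X_2)$ contains one input $X_a\in\mathbb R^{n\times n}$ per action, and each row of $X_a$ is a patch. The network has one convolutional layer with $m$ channels, followed by a linear readout:
$$f_a(d;x)=\tfrac12+\sum_{i\le n}\sum_{j\le m}U_{ij}\,\sigma\big((X_aV)_{ij}\big),\qquad x=(U,V),\quad U,V\in\mathbb R^{n\times m}.$$
Here $\sigma$ is the ReLU, with $\sigma'(0)=0$. All statements and proofs also apply when $\sigma$ is the identity. Write $\Delta_t(d)=f_1(d;x_t)-f_2(d;x_t)$ for the predicted gap.

Before round $t$, the agent uses its history to choose probabilities $\pi_t(a|d)$ and weights $w_t(a|d)\in[0,W_t]$. It trains both layers by
$$x_1=\sqrt\gamma\,x_0,\qquad x_{t+1}=x_t+\gamma\eta_t\,w_t(a_t|d_t)\big(r_t-f_{a_t}(d_t;x_t)\big)\nabla f_{a_t}(d_t;x_t).\tag{1}$$
We study small $\gamma>0$. By homogeneity, (1) makes the same predictions as starting from $x_0$ with steps $\eta_t$ on the inputs $\gamma X_a$. Small $\gamma$ can therefore also be read as a property of the data.

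**Assumption 1.** The sequences $\eta_t>0$ and $W_t\ge1$ are deterministic and independent of $\gamma$, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2W_t^2<\infty$.

This assumption is in force throughout.

**Definition 2 (Tilt).** Let $q_t=\pi_tw_t$. The agent has *tilt* $\beta\in[-1,1]$ if, for a deterministic sequence $\kappa_t\to0$ independent of $\gamma$, the following hold for all $t$ and $d$:

1. $|q_t(1|d)+q_t(2|d)-1|\le\kappa_t$.
2. $|q_t(1|d)-q_t(2|d)-\beta\operatorname{sign}\Delta_t(d)|\le\kappa_t$ whenever $|\Delta_t(d)|>\kappa_t$.

**Remark 1.** Unweighted $\epsilon$-greedy with $\epsilon_t\to\epsilon$ has tilt $1-\epsilon$. Unweighted Boltzmann exploration and inverse gap weighting have tilt $1$ when their exploitation parameter tends to infinity. IPS, normalized as $w_t=1/(2\pi_t)$, has tilt $0$. For $\epsilon$-greedy with $0<\epsilon<1$, tempered weights $\pi^{-c}$ with $c\neq1$ and clipped weights $\min\{1/\pi,c\}$ with $0<c<2/\epsilon$ have nonzero tilt after normalization.

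We use inputs of a simple form. Partition $\{1,\dots,n\}$ into the *blocks* $\{1,2\},\{3\},\dots,\{n\}$. For $\phi\in[0,\infty)^n$, let $X(\phi)$ have $i$-th row $\phi_ie_{\min b}^\top$, where $b$ is the block containing $i$. Within a block $b$, channel $j$ has a filter weight $v_j=V_{\min b,\,j}$ and readout weights $u_j=(U_{ij})_{i\in b}$. If $X_a=X(\phi_a)$, then
$$f_a(d;x)=\tfrac12+\langle\phi_a,\theta(x)\rangle,\qquad \theta_b(x)=\sum_j\sigma(v_j)u_j .$$

A *block instance* has finitely many such contexts, with $\mu_a(d)=\frac12+\langle\phi_a,\theta^*\rangle\in[0,1]$ for some $\theta^*$. The rewards may follow any laws on $[0,1]$ with these means, including deterministic ones. The map $x\mapsto\theta(x)$ is onto, so a block instance is realizable at every width. We call it *spanning* if its features span $\mathbb R^n$.

**Definition 3 (Admissible Initialization).** The point $x_0$ is *admissible* if every block has a channel with $v_j>\|u_j\|$.

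For i.i.d. centered Gaussian entries, a given channel qualifies with probability at least $(1-2^{-1/2})/2>1/7$. So $x_0$ is admissible with probability at least $1-n(6/7)^m$.

Put $\theta_t=\theta(x_t)$. The *signal* $g_t=w_t(a_t|d_t)(r_t-f_{a_t})\phi_{a_t}$ has conditional mean
$$\bar g_t=\mathbb E_d\sum_aq_t(a|d)\,\langle\phi_a,\theta^*-\theta_t\rangle\,\phi_a .\tag{2}$$
Let $P(\theta)$ be block diagonal with blocks
$$P_b(\theta)=\|\theta_b\|I+\theta_b\theta_b^\top/\|\theta_b\|,$$
read as $0$ at $\theta_b=0$. This map is Lipschitz, and $P_b=2|\theta_b|$ on a block of size one. Lemma 1 reduces SGD to a perturbation of $\dot\theta=P(\theta)\bar g$, over an infinite horizon.

**Lemma 1 (Effective Dynamics).** Fix a block instance, an admissible $x_0$, $B\ge1$ and $p\in(0,1)$. Let $T_B=\inf\{t:\|\theta_t\|>B\}$ and $s_t=\gamma\sum_{i<t}\eta_i$. There is a constant $C$ such that, for all small $\gamma$, the following holds with probability at least $1-p$.

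There are symmetric block diagonal matrices $\hat P_t$ and a piecewise linear path $\tilde\theta$ with $\tilde\theta(0)=0$ such that, for $t<T_B$ and $s\in[s_t,s_{t+1}]$,
$$\dot{\tilde\theta}=\hat P_t\bar g_t,\qquad \hat P_t\succeq\frac\gamma CI,\qquad\|\hat P_t-P(\tilde\theta(s))\|\le C\gamma,\qquad\|\theta_t-\tilde\theta(s)\|\le C\gamma .\tag{3}$$
If $\|\tilde\theta\|\le B-1$ on its whole domain, then $T_B=\infty$, the weights $x_t$ are bounded, and the difference $\theta_t-\tilde\theta(s)$ converges as $t\to\infty$.

## The Proposed Construction

By (2), realizability forces $\langle\bar g_t,\theta^*-\theta_t\rangle\ge0$. This is the inequality behind the convergence of SGD on linear models. When $\theta^*$ lies far away in a direction $E$, it reads approximately $\langle\bar g_t,E\rangle\ge0$.

The construction has two parts. First, action selection can produce essentially any signal whose inner product with $E$ is a positive constant. Second, backpropagation can absorb such a signal forever without approaching $\theta^*$.

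**Action Selection.** A tilted agent choosing between two similar actions evaluates a threshold function of $\theta_t$. Sums of thresholds approximate any continuous map, even if near-ties are resolved arbitrarily.

**Lemma 2.** Let $E\ne0$, let $Q\subset\mathbb R^n$ be compact, let $H:Q\to E^\perp$ be continuous, and let $\delta>0$ and $0<|\beta|\le1$. There are $\omega>0$ and finitely many triples $(\chi_i,c_i,b_i)$, with $\langle\chi_i,E\rangle=1$, $c_i\in\mathbb R$ and $b_i\in E^\perp$, with the following property. If $\theta\in Q$ and the numbers $S_i\in[-2,2]$ satisfy
$$\big|S_i-\beta\operatorname{sign}(\langle\chi_i,\theta\rangle-c_i)\big|\le\omega\quad\text{whenever }|\langle\chi_i,\theta\rangle-c_i|>\omega,$$
then $\|\sum_iS_ib_i-H(\theta)\|\le\delta$. If $\mathbf 1\perp E$, each $b_i$ can be taken entrywise nonnegative or entrywise nonpositive.

We turn thresholds into contexts as follows. The data are:

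- nonzero orthogonal vectors $E$ and $\psi$, a vector $\phi_0\perp E$, and a gain $\lambda>0$;
- finitely many *switches* $(\chi_i,b_i)$ with $|\langle\chi_i,E\rangle|\le1$ and $b_i\perp E$;
- vectors $p_1,p_2$ with $|\langle p_a,E\rangle|=1$ and $\langle p_a,E\rangle\langle p_a,\psi\rangle\le0$.

For small $\tau>0$, set $\theta^*=\tau^{-2}E+\psi/\|\psi\|^2$ and use these contexts.

| Context | Probability | $\phi_1$ | $\phi_2$ |
|---|---|---|---|
| switch $d_i$ | $\tau$ | $\tau b_i+\tau^2(\phi_0+\chi_i/4)$ | $\tau b_i+\tau^2(\phi_0-\chi_i/4)$ |
| anchor $d_0$ | $4\lambda\tau^2$ | $\psi/4$ | $\psi/4$ |
| main $d^\star$ | the rest | $\tau^2p_1/2$ | $\tau^2p_2/2$ |

**Lemma 3.** For small $\tau$, all means $\frac12+\langle\phi_a,\theta^*\rangle$ lie in $[0,1]$, and $\Delta_t(d_i)=\frac{\tau^2}2\langle\chi_i,\theta_t\rangle$. Uniformly over $\|\theta_t\|\le B$ and $q_t\le2$,
$$\frac4{\tau^2}\,\bar g_t=\sum_aq_t(a|d^\star)\langle p_a,E\rangle p_a+\sum_iS_{t,i}\langle\chi_i,E\rangle b_i+\lambda_t\big(1-\langle\psi,\theta_t\rangle\big)\psi+O(\tau),\tag{4}$$
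where $S_{t,i}=q_t(1|d_i)-q_t(2|d_i)$ and $\lambda_t=\lambda\sum_aq_t(a|d_0)$.

**Backpropagation.** Name the first $k+4$ coordinates $\theta'=(\xi,z,\ell,y)$. Here $\xi\in\mathbb R^2$ is the block of size two, $z$ and $\ell$ are scalars, and $y\in\mathbb R^k$. Take $E=e_z-e_{\xi_1}$.

Under $\dot\theta=P(\theta)G$, moving $\xi$ clockwise around a circle in the upper half-plane requires $\int G_{\xi_1}\,ds<0$. The network can therefore receive a net signal along $E$ and return to where it started. Lemma 4 makes this loop stable and uses the other coordinates to run an arbitrary system.

**Lemma 4.** Let $h$ be a Lipschitz vector field on $[2,3]^k$ that points strictly inward on every face. Let $y^0$ be an interior point and $\zeta>0$. There are $\delta\in(0,1)$, a compact set $Q'$ whose interior contains $\{\|\theta'\|\le\frac14\}$, and a continuous $H:Q'\to\mathbb R^{k+4}$ with $H_z-H_{\xi_1}\equiv1$, such that the following holds.

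Suppose a piecewise linear path starts with $\|\theta'\|\le\frac14$ and, while in $Q'$, satisfies
$$\dot\theta'=\hat P(s)G(s),\qquad\|\hat P(s)-P(\theta')\|\le\delta,\qquad\|G(s)-H(\theta')\|\le\delta,$$
where $\hat P(s)$ is symmetric and block diagonal with $\inf_s\lambda_{\min}(\hat P(s))>0$. Then the path never reaches $\partial Q'$. If it is defined for all time, there is $s_0$ with $\|y(s_0)-y^0\|\le\zeta/2$, after which $y\in[2,3]^k$ and $\|\dot y-h(y)\|\le\zeta$.

## Theoretical Analysis

Below, "with high probability" means with probability tending to $1$ as $\gamma\to0$, all else being fixed. Each such event concerns the entire infinite run.

**Theorem 1 (Failure without IPS).** Let $0<|\beta|\le1$ and $\zeta\in(0,1)$. There is a spanning block instance with $n=8$, containing a context $d^\star$ with
$$\Pr(d^\star)\ge1-\zeta,\qquad\mu_1(d^\star)=1,\qquad\mu_2(d^\star)\le\zeta,\tag{5}$$
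such that the following holds. For every width $m$, every admissible $x_0$ and every agent of tilt $\beta$, with high probability:

(a) the weights $x_t$ stay bounded;

(b) the network prefers action 2 at $d^\star$ in all sufficiently late rounds;

(c) the predictions do not converge, and the greedy action at some context changes infinitely often.

If the agent is unweighted, then also $\liminf_T\mathrm{Reg}_T/T\ge(1-\zeta)^2(1+\beta)/2$ with high probability.

**Remark 2.** The instance depends only on $\beta$ and $\zeta$. With $\beta=1$ and $\zeta=0.005$, a single instance forces average regret $0.99$ on every unweighted agent that becomes greedy in the limit. With a constant exploration rate, the agent tries action 1 at $d^\star$ in a constant fraction of the rounds and always receives reward $1$. It still prefers action 2.

Theorem 1 is a special case of the following.

**Theorem 2 (Universality).** Let $0<|\beta|\le1$ and $\zeta\in(0,1)$. Let $h$ be a Lipschitz vector field on $[-\frac12,\frac12]^k$ that points strictly inward on every face, and let $y^0$ be an interior point. There are $\tau>0$ and a spanning block instance with $n=k+6$, containing contexts $d^\star,d^{(1)},\dots,d^{(k)}$ and satisfying (5), such that the following holds.

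For every width, every admissible $x_0$ and every agent of tilt $\beta$, with high probability (a) and (b) hold, and there are a round $t_0$ and a Lipschitz path $y:[0,\infty)\to[-\frac12,\frac12]^k$ with $\|y(0)-y^0\|\le\zeta$, $\|\dot y-h(y)\|\le\zeta$, and
$$\Big\|\frac2{\tau^2}\big(\Delta_t(d^{(i)})\big)_{i\le k}-y\Big(\frac{\tau^2\gamma}4\sum_{t_0\le u<t}\eta_u\Big)\Big\|\le\zeta\qquad\text{for all }t\ge t_0 .$$

**Remark 3.** By Gronwall's inequality, the rescaled gaps track the true orbit of $y^0$ over any prescribed time interval when $\zeta$ is small. They also remain forever in any region around that orbit that traps small perturbations of $h$, such as a neighborhood of a limit cycle or of a strange attractor.

The next theorem shows that the dependence of the policy on the network is what causes the failure.

**Theorem 3 (Convergence with IPS).** Take any spanning block instance and any admissible $x_0$. Suppose $q_t(a|d)=q(a|d)>0$ for a fixed function $q$. Then $F(x_t)\to0$ with high probability.

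This covers IPS, where $q\equiv\frac12$, and unweighted SGD under any fixed policy with positive probabilities. For example, run $\epsilon$-greedy with $\epsilon_t=t^{-1/3}$ and $\eta_t=t^{-0.9}$ on the instance of Remark 2. With IPS, the greedy action is eventually optimal at every context, so the average regret tends to $0$. Without IPS, it is at least $0.99$ in the limit.

**Corollary 1.** Fix $\epsilon\in(0,1)$ and an admissible $x_0$ with $n=8$. Let an $\epsilon$-greedy agent give weight $w^+\geq0$ to the greedy action and $w^-\geq0$ to the other, not both zero. Then $F(x_t)\to0$ with high probability on every spanning block instance if and only if the weights are inversely proportional to the propensities, that is, $(1-\frac\epsilon2)w^+=\frac\epsilon2w^-$.

Indeed, rescale the weights and steps so that $q_t$ sums to one. Equality gives $q\equiv\frac12$, and Theorem 3 applies. Otherwise the tilt is nonzero, and Theorem 1(b) applies.

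**General Training Geometries.** Suppose a model $f_a=\frac12+\langle\phi_a,\theta(x)\rangle$ has a Jacobian $J=\partial\theta/\partial x$ for which $JJ^\top$ depends only on $\theta$. To first order in the step size, SGD is then
$$\theta_{t+1}=\theta_t+\gamma\eta_tP(\theta_t)g_t,\qquad P=JJ^\top.\tag{6}$$
We now let $P$ be any smooth field of positive definite matrices on $\mathbb R^n$, and allow features of any sign. Following Azulay et al. (2021), call (6) a *time-warped mirror descent* if $P=\varphi\,(\nabla^2\Phi)^{-1}$ for smooth scalar functions $\varphi>0$ and $\Phi$.

**Theorem 4.** Let $n\ge4$, and run (6) with unweighted $\epsilon$-greedy for a fixed $\epsilon\in(0,1)$.

1. If (6) is a time-warped mirror descent, then on every finite realizable instance $F(\theta_t)\to0$ almost surely on the event that the iterates are bounded.
2. Otherwise there are a finite realizable instance and a nonempty open set of starting points from which, with high probability, the iterates are bounded, do not converge, and satisfy $F(\theta_t)\ge\frac13$ for all $t$.

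## Conclusions and Future Work

Realizability, persistent exploration and convergence under every fixed exploratory policy do not together make on-policy SGD converge. The IPS correction used by Zhu et al. (2021) therefore matters even when there is no statistical bias to remove.

These are worst-case results. We have not bounded the number of contexts, the true parameters are large, and we make no claim about typical data. The theorems concern single-pass SGD on a network shared across action features. They do not cover replay of the whole history, adaptive optimizers or fully connected networks with one output per action. It would be useful to know whether the failure persists in those settings.

## Appendix A. Proofs of the Lemmas

### Proof of Lemma 1

Call a channel of a block *live* if $\sigma'(v_j)=1$, and *dead* otherwise. Dead channels never move, and neither does the unused second row of $V$. With $g$ the relevant block of $g_t$, a live channel moves to
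$$u_j^+=u_j+\gamma\eta_tv_jg,\qquad v_j^+=v_j+\gamma\eta_t\langle u_j,g\rangle .\tag{7}$$
Let $\hat P_t$ have blocks $\hat P_b=\sum_{j\text{ live}}(v_j^2I+u_ju_j^\top)$. Let $T'$ be the first round with $\|\theta_t\|>B$ or $\|x_t\|^2>nm(3B+2)$. Before $T'$ we have $\|g_t\|=O(W_t)$. All constants below are independent of $\gamma$ and $t$, and $\eta_tW_t$ is bounded by Assumption 1.

*Conservation.* Put $D_{jj'}=v_jv_{j'}-\langle u_j,u_{j'}\rangle$. For two live channels, the first-order terms from (7) cancel, so one step changes $D_{jj'}$ by $O(\gamma^2\eta_t^2W_t^2)$. Hence, for $t\le T'$ and channels that were live in all earlier rounds,
$$D_{jj'}(x_t)=\gamma D_{jj'}(x_0)+O(\gamma^2).\tag{8}$$
Take a channel with $v_j>\|u_j\|$ at $x_0$. As long as this inequality holds, $v_j^+\ge(1-\gamma\eta_t\|g\|)v_j>0$. By (8) and induction, it holds until $T'$, with $v_j^2\ge\gamma/C$. Thus $\hat P_t\succeq(\gamma/C)I$.

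*The preconditioner.* Collect the live weights of a block in a vector $v\neq0$ and a matrix $\mathsf U$. Then $\theta_b=\mathsf Uv$, $D=vv^\top-\mathsf U^\top\mathsf U$ and $\hat P_b=\|v\|^2I+\mathsf U\mathsf U^\top$. Let $N=\|v\|^2$ and $r=\|\theta_b\|$. Since $v^\top Dv=N^2-r^2$, both $|N-r|$ and $|N-r^2/N|$ are at most $\|D\|$. With $\Pi$ the projection onto $v^\perp$,
$$\mathsf U\mathsf U^\top=\theta_b\theta_b^\top/N+\mathsf U\Pi\mathsf U^\top,\qquad\|\mathsf U\Pi\mathsf U^\top\|=\|\Pi D\Pi\|\le\|D\| .$$
Therefore $\|\hat P_b-P_b(\theta_t)\|\le4\|D\|=O(\gamma)$ for $t\le T'$.

If also $\|\theta_t\|\le B$, taking traces shows that each live channel has squared norm at most $3B+1$. A dead channel is at its initial value or within $O(\gamma)$ of its last live value. So $\|x_t\|^2\le nm(3B+2)$, which proves $T'=T_B$.

*The increments.* By (7),
$$\theta_{t+1}=\theta_t+\gamma\eta_t\hat P_tg_t+O(\gamma^2\eta_t^2W_t^2),$$
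plus a term of size $O(\gamma)$ for each channel that dies in this round. There are at most $nm$ deaths. The martingale $\sum_{i<t\wedge T_B}\eta_i\hat P_i(g_i-\bar g_i)$ is bounded in $L^2$, uniformly in $\gamma$. It converges almost surely, and by Doob's inequality its supremum is at most a constant with probability $1-p$. Also $\theta_1=O(\gamma)$.

On this event, $\theta_t-\gamma\sum_{i<t}\eta_i\hat P_i\bar g_i$ is $O(\gamma)$ for $t\le T_B$, and it converges if $T_B=\infty$. Define $\tilde\theta$ by the first equation in (3). It moves by $O(\gamma\eta_tW_t)$ during round $t$, and $\eta_tW_t\to0$. Since $P$ is Lipschitz, (3) follows. Finally, $T_B<\infty$ would give $\|\tilde\theta(s_{T_B})\|>B-1$. ∎

### Proof of Lemma 2

By the Stone–Weierstrass theorem, $H$ is a uniform limit of finite sums of maps $b\exp\langle\chi,\theta\rangle$ with $b\in E^\perp$. Perturb each $\chi$ so that $\langle\chi,E\rangle\ne0$, and rescale. Then $H$ is within $\delta/4$ of a sum of $I$ maps $K(\langle\chi,\theta\rangle)$, each with $K:\mathbb R\to E^\perp$ continuous and $\langle\chi,E\rangle=1$.

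For each of these maps, cover the range of $u=\langle\chi,\theta\rangle$ by a uniform grid $c_0<\dots<c_J$ on whose cells $K$ oscillates by at most $\delta'$. On that range, $K(u)$ is within $\delta'$ of
$$\frac{K(c_0)+K(c_J)}2\operatorname{sign}(u-c_0+1)+\sum_{j=1}^J\frac{K(c_j)-K(c_{j-1})}2\operatorname{sign}(u-c_j).$$
Let the $b_i$ be these coefficients divided by $\beta$. If $\mathbf 1\perp E$, split each $b_i$ into $b_i+\|b_i\|_\infty\mathbf 1$ and $-\|b_i\|_\infty\mathbf 1$, with the same threshold. Their norms add up to at most $3\sqrt n\|b_i\|$.

Take $\omega$ smaller than $1$ and than half of every mesh. At any $\theta\in Q$, each of the $I$ maps then has at most one threshold within $\omega$ of its argument, and this is not its first threshold. These terms cause a total error of at most $9\sqrt nI\delta'/|\beta|$. The other terms cause at most $\omega\sum_i\|b_i\|$. Choose $\delta'$ small, and then $\omega$. ∎

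### Proof of Lemma 3

The means are $\frac12\pm\frac14\langle\chi_i,E\rangle+O(\tau)$ at $d_i$ and $\frac34$ at $d_0$. At $d^\star$ they are
$$\tfrac12+\tfrac12\langle p_a,E\rangle+\tfrac{\tau^2}2\langle p_a,\psi\rangle/\|\psi\|^2 .$$
All lie in $[0,1]$ for small $\tau$. The formula for $\Delta_t(d_i)$ is immediate from the table.

In (2), the context $d_i$ contributes
$$\tau\sum_aq_t(a|d_i)\big(\pm\tfrac14\langle\chi_i,E\rangle+O(\tau)\big)\big(\tau b_i+O(\tau^2)\big)=\tfrac{\tau^2}4S_{t,i}\langle\chi_i,E\rangle b_i+O(\tau^3).$$
The anchor contributes exactly $\frac{\tau^2}4\lambda_t(1-\langle\psi,\theta_t\rangle)\psi$. The main context contributes
$$(1-O(\tau))\sum_aq_t(a|d^\star)\big(\tfrac12\langle p_a,E\rangle+O(\tau^2)\big)\tfrac{\tau^2}2p_a .$$
Adding these gives (4). ∎

### Proof of Lemma 4

*Step 1: the loop.* Write $P(\xi)$ for the $2\times2$ block. Let $R=\|\xi-(-2,2)\|$, and let $e_{\rm r}$ and $e_{\rm t}$ be the outward and clockwise unit vectors around $(-2,2)$. On the annulus $\mathcal A=\{\frac12\le R\le4\}$, whose interior contains $\xi=0$, define the continuous field
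$$Y(\xi)=-(R-1)\,e_{\rm r}+\max\{0,1-2|R-1|\}\,P(\xi)^{-1}e_{\rm t}.$$
The second term is zero near $\xi=0$. We have
$$\langle e_{\rm r},PY\rangle=-(R-1)\langle e_{\rm r},Pe_{\rm r}\rangle,\qquad Y_1(0)<0 .\tag{9}$$

On the circle $\Gamma=\{R=1\}$ we have $PY=e_{\rm t}$. With $r=\|\xi\|$, the arc-length integral of $Y_1$ over $\Gamma$ is therefore the clockwise integral of the form
$$\alpha=\langle e_1,P^{-1}\mathrm d\xi\rangle=\frac{\mathrm d\xi_1}r-\frac{\xi_1\,\mathrm dr}{2r^2},\qquad\text{where}\quad \mathrm d\alpha=\frac{\xi_2}{2r^3}\,\mathrm d\xi_1\wedge\mathrm d\xi_2 .$$
The disc bounded by $\Gamma$ lies in $\{\xi_2>0\}$. By Green's theorem, $Y_1$ has negative mean on $\Gamma$.

Hence there is a smooth function $\Psi_0$ of the angle around $(-2,2)$ for which $2Y_1+\langle\nabla\Psi_0,PY\rangle$ is a negative constant on $\Gamma$. This expression is also negative at $\xi=0$, where $P=0$. By (9), the continuous function $\langle\nabla(R-1)^2,PY\rangle$ is nonpositive and vanishes only on $\Gamma\cup\{0\}$. By compactness, adding a large multiple of $(R-1)^2$ to $\Psi_0$ gives a smooth $\Psi$ and a constant $c>0$ with
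$$2Y_1+\langle\nabla\Psi,PY\rangle\le-c\quad\text{on }\mathcal A .\tag{10}$$

*Step 2: the trap.* Choose $\nu_0\in(0,1)$ with $\nu_0\max_{\mathcal A}\|Y\|\le\frac12$, and set
$$H_\xi=\max\{z,\nu_0\}\,Y(\xi),\qquad H_z=1+H_{\xi_1}.$$
Let $\mathcal R=\{(\xi,z):\xi\in\mathcal A,\ -1\le z\le Ze^{-\Psi(\xi)}\}$, with $Z$ so large that $Ze^{-\Psi}>\max\{1,2/c\}$ on $\mathcal A$. The unperturbed field $(P(\xi)H_\xi,\,2|z|H_z)$ points strictly inward on each face of $\mathcal R$:

- On $R=\frac12$ and $R=4$, this follows from (9), since $P(\xi)\succ0$ there.
- On $z=-1$, we have $\dot z=2(1+\nu_0Y_1)\ge1$.
- On the top face, (10) gives $\frac{\mathrm d}{\mathrm ds}(\log z+\Psi)\le2-cz<0$.

By compactness, these strict inequalities hold near the faces and survive an $O(\delta)$ change of velocity. So for small $\delta$, the pair $(\xi,z)$ never reaches $\partial\mathcal R$.

*Step 3: the prescribed system.* The coordinate $\ell$ will wait until $y$ is near $y^0$ and then turn on $h$. Put $Q'=\mathcal R\times[-1,5]^{k+1}$ and $[u]=\min\{1,\max\{0,u\}\}$. Let $\tilde h$ be a bounded continuous extension of $(h_i(y)/(2y_i))_i$ from the cube to $\mathbb R^k$. For a small $\iota\le\frac12$, define
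$$H_\ell=1-\ell+3\max\Big\{\big[2-\|y-y^0\|_\infty/\iota\big],\,[2\ell-3]\Big\},$$
$$H_y=\big(1-[\tfrac{\ell-3}\iota]\big)(y^0-y)+[\tfrac{\ell-3}\iota]\,\tilde h(y).$$
Take $\delta\le\iota/4$.

Since $1-\ell\le H_\ell\le4-\ell$, the coordinate $\ell$ stays in $(-1,5)$. On $[2,\frac72]$ we have $H_\ell\ge\frac12$ and $\dot\ell\ge1$. So once $\ell$ reaches $2$, it crosses this interval and never goes back below $\frac72$.

Let $s_*$ be the first time at which $\ell=3$. Before $s_*$, each $y_i$ moves toward $y_i^0$, at a speed bounded below, whenever $|y_i-y_i^0|\ge2\delta$. In particular $y\in(-1,5)^k$. If the path is defined for all time, then $s_*<\infty$. Otherwise we would eventually have $\|y-y^0\|_\infty\le\iota$ and $H_\ell\ge1$ forever.

While $\|y-y^0\|_\infty\ge2\iota$, we have $\dot\ell<0$ on $[\frac54,\frac32]$. So $\|y-y^0\|_\infty<2\iota$ at some time before $s_*$, and hence also at $s_*$.

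Put $s_0=s_*+\iota$. From $s_0$ on, $\ell\ge3+\iota$. The speed of $y$ in $Q'$ is bounded independently of $\iota$, so $\|y-y^0\|=O(\iota)$ on $[s_*,s_0]$. Choose $\iota$ so that this is smaller than $\zeta/2$ and than the distance from $y^0$ to the boundary of the cube. After $s_0$, we have $\dot y=h(y)+O(\delta)$ inside the cube. For small $\delta$ the error is at most $\zeta$, and the inward condition keeps $y$ in the cube. ∎

## Appendix B. Detailed Proofs of Theorems 1 and 2

### Proof of Theorem 2

Translate the cube to $[2,3]^k$ and take $Q',H,\delta$ from Lemma 4. Choose $A\ge1$ with $\|\theta'\|\le A$ on $Q'$.

We add two coordinates and write $\theta=(\theta',\rho,o)$. The coordinate $\rho$ will be held near $1$, to supply the constants in the thresholds. The coordinate $o$ will hold a shifted copy of $\pm z$, which lets nonnegative features produce signals of both signs. Put
$$Q=Q'\times[-2,2]\times[-8A,8A],\qquad B=1+\max_Q\|\theta\|,$$
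and extend $H$ by $H_\rho=H_o=0$.

*Step 1: the instance.* Let $\varsigma=\operatorname{sign}\beta$, and set
$$E=e_z-e_{\xi_1},\quad\psi=e_\rho,\quad p_1=e_z,\quad p_2=e_{\xi_1}+3Ae_\rho,\quad\chi^*=e_z+\varsigma(3Ae_\rho-e_o).$$
Let $b_0=\frac{1-\beta}2p_1-\frac{1+\beta}2p_2$. Then $\mathbf 1\perp E$ and $\langle H,E\rangle=\langle b_0,E\rangle=\langle\chi^*,E\rangle=1$.

Apply Lemma 2 to $H-b_0$ on $Q$ with accuracy $\delta/2$, obtaining $\omega$ and triples $(\chi_i,c_i,b_i)$. Define the switches
$$(\tilde\chi_i,\tilde b_i)=\begin{cases}(\chi_i-c_ie_\rho,\ b_i)&\text{if }b_i\ge0,\\(\chi_i-c_ie_\rho-2\chi^*,\ -b_i)&\text{otherwise.}\end{cases}$$
In both cases $\tilde b_i\ge0$ and $\langle\tilde\chi_i,E\rangle\tilde b_i=b_i$.

Call $\theta$ *pinned* if $|\rho-1|\le\omega_1$ and $|o-\varsigma z-3A|\le5A\omega_1$. At pinned points $|\langle\chi^*,\theta\rangle|\le8A\omega_1$. Choose $\omega_1\le\zeta/(100\sqrt k)$ so small that, at every pinned point,
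$$\big|\langle\tilde\chi_i,\theta\rangle-(\langle\chi_i,\theta\rangle-c_i)\big|\le\omega/4\quad\text{for all }i.\tag{11}$$
Set
$$M=1+2\|p_1\|+2\|p_2\|+2\sum_{i\ge1}\|b_i\|,\qquad\Lambda=16AM,\qquad\lambda=8(\Lambda+M)/\omega_1 .$$
Add three further kinds of switches:

- the copying switch $\big(\chi^*,\ 2(\Lambda+M)e_o/|\beta|\big)$;
- the switches $(e_{y_i}-\frac52e_\rho,\,0)$, whose contexts are the $d^{(i)}$;
- the switches $(e_i,0)$ for $i\le n$, which make the instance spanning.

Let $\phi_0$ be a multiple of $\mathbf 1$ so large that all features in the table are nonnegative. Finally, take $\tau$ so small that Lemma 3 applies, the remainder in (4) is at most $\delta/4$, and (5) holds. The last is possible because $\mu_1(d^\star)=1$ and $\mu_2(d^\star)=3A\tau^2/2$. The instance is now fixed, and it depends only on $\beta,\zeta,h,y^0$.

*Step 2: the signal.* Fix the width, $x_0$, the agent and $p\in(0,1)$, and work on the event of Lemma 1. Multiply time by $\tau^2/4$, so that $\dot{\tilde\theta}=\hat P_tG$ with $G=4\bar g_t/\tau^2$. From now on, $\theta',\xi,z,\rho,o$ denote coordinates of $\tilde\theta$. We argue up to the first time at which $\tilde\theta$ meets $\partial Q$.

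Choose $t_1$, independent of $\gamma$, such that for $t\ge t_1$,
$$\kappa_t<\min\Big\{\frac{|\beta|}2,\ \frac{\tau^2\omega}4,\ \frac{\tau^2\omega_1}8,\ \frac\delta{4M}\Big\}.$$
At round $t_1$ we still have $\tilde\theta=O(\gamma)$. For later rounds, let $G^0$ be $G$ minus the anchor and copying terms of (4). Those two terms affect only $\rho$ and $o$, and $\|G^0\|\le M$. Since $\|\theta_t-\tilde\theta\|\le C\gamma$, the following three statements hold for small $\gamma$.

(i) If $|\rho-1|\ge\omega_1/2$, then $G_\rho\operatorname{sign}(1-\rho)\ge\Lambda$. Indeed, the anchor term has this sign and modulus at least $\frac\lambda2\cdot\frac{\omega_1}4=\Lambda+M$.

(ii) If $|\varsigma z+3A\rho-o|\ge\omega_1/2$, then $G_o\operatorname{sign}(\varsigma z+3A\rho-o)\ge\Lambda$. Indeed, the gap at the copying switch has modulus at least $\tau^2\omega_1/8$. By Definition 2, its value $S$ has this sign and modulus at least $|\beta|/2$.

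(iii) If $\tilde\theta$ is pinned, then $\Delta_t(d^\star)\le-\tau^2/4$ and $\|G^0-H(\tilde\theta)\|\le\delta$.

For (iii), note that $\langle p_1-p_2,\tilde\theta\rangle=z-\xi_1-3A\rho\le-0.97A$, which gives the bound on the gap. So the first sum in (4) is within $\delta/4$ of $b_0$. Next, suppose $|\langle\chi_i,\tilde\theta\rangle-c_i|>\omega$. By (11), $\langle\tilde\chi_i,\theta_t\rangle$ has the same sign and modulus above $\omega/2$. Thus the $S_{t,i}$ satisfy the hypothesis of Lemma 2 at $\tilde\theta$, and $\sum_iS_{t,i}b_i$ is within $\delta/2$ of $H-b_0$. The remainder in (4) adds at most $\delta/4$.

*Step 3: the path becomes pinned and stays pinned.* By (i), $|\rho|<2$. Hence $|\varsigma z+3A\rho|\le7A$, and (ii) gives $|o|<8A$.

Suppose a scalar coordinate stays in $[-8A,8A]$ and receives a signal of fixed sign and modulus at least $\Lambda$. By (3), for small $\gamma$ this can last for a time of at most
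$$\frac1\Lambda\int_{-8A}^{8A}\frac{\mathrm du}{\max\{\gamma/C,\ 2|u|-C\gamma\}}=\frac{\log(1/\gamma)+O(1)}\Lambda\le\frac2\Lambda\log\frac1\gamma .$$
By (i), within this time $\rho$ enters $[1-\omega_1,1+\omega_1]$, and it never leaves.

After that, whenever $|o-\varsigma z-3A|\ge4A\omega_1$, statement (ii) pushes $o$ toward $\varsigma z+3A$. So within the same time again, $|o-\varsigma z-3A|\le4A\omega_1$. When this quantity lies between $4A\omega_1$ and $5A\omega_1$, we have $o\ge1$, and therefore
$$|\dot o|\ge\Lambda>(2A+1)M\ge|\dot z| .$$
The quantity then decreases, so the path stays pinned.

Pinning takes time at most $\frac4\Lambda\log\frac1\gamma$. Meanwhile $\|\dot\theta'\|\le(2\|\theta'\|+C\gamma)M$. By Gronwall's inequality, throughout this period
$$\|\theta'\|=O(\gamma^{1-8M/\Lambda})=O(\sqrt\gamma).$$
So the path is pinned while $\|\theta'\|\le\frac14$.

*Step 4: conclusion.* From then on, (3) and (iii) give the hypotheses of Lemma 4 as soon as $C\gamma\le\delta$. Hence $\tilde\theta$ never reaches $\partial Q$. Lemma 1 gives $T_B=\infty$ and (a), and (iii) gives (b).

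Since $\sum_t\eta_t=\infty$, the path is defined for all time, and Lemma 4 provides $s_0$. Let $t_0$ be the first round that starts after $s_0$. It starts within time $O(\gamma)$ of $s_0$. Moreover,
$$\frac2{\tau^2}\Delta_t(d^{(i)})=\langle e_{y_i}-\tfrac52e_\rho,\theta_t\rangle,$$
which is within $\frac52\omega_1+O(\gamma)$ of $y_i-\frac52$. The $y$-part of $\tilde\theta$, started at round $t_0$ and translated back, is therefore the required path. Since $p$ was arbitrary, the theorem follows. ∎

### Proof of Theorem 1

We may assume $\zeta\le0.01$. Apply Theorem 2 with $k=2$, $y^0=(\frac14,0)$ and
$$h(y)=(1-16\|y\|^2)\,y+(-y_2,y_1).$$
On each face of the square, the outward component of $h$ is at most $-\frac32+\frac12<0$. The radial component is $0.072$ at radius $0.2$ and $-0.132$ at radius $0.3$. So the path stays between these radii, and its angular speed is at least $0.95$. The time steps tend to zero, so $\frac2{\tau^2}\Delta_t(d^{(1)})$ is above $0.1$ infinitely often and below $-0.1$ infinitely often. This proves (c).

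For an unweighted agent, statement (iii) and Definition 2 give $\pi_t(2|d^\star)\to(1+\beta)/2$. The conditional expected regret of round $t$ is at least $(1-\zeta)^2\pi_t(2|d^\star)$. The strong law for bounded martingale differences completes the proof. ∎

## Appendix C. Proof of Theorem 3

By (2), $\bar g_t=-\nabla L(\theta_t)$, where
$$L(\theta)=\tfrac12\,\mathbb E_d\sum_aq(a|d)\langle\phi_a,\theta-\theta^*\rangle^2 .$$
This quadratic is strongly convex because the instance is spanning. Apply Lemma 1 with $B$ so large that $\{L\le L(0)+1\}$ lies in the ball of radius $B-1$.

For a fixed vector $e$, put $g=\nabla L(\tilde\theta+e)$ and $g'=\nabla L(\theta_t)$. Then, for a constant $C'$ independent of $\gamma$ and $e$,
$$\frac{\mathrm d}{\mathrm ds}L(\tilde\theta+e)=-g^\top\hat P_tg'\le-\tfrac12g^\top\hat P_tg+\tfrac12(g-g')^\top\hat P_t(g-g')\le-\frac\gamma{C'}L(\tilde\theta+e)+C'\|\tilde\theta+e-\theta_t\|^2 .$$

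With $e=0$, the last term is $O(\gamma^2)$. So $L(\tilde\theta)\le\max\{L(0),O(\gamma)\}$, and hence $T_B=\infty$ for small $\gamma$. Now take $e=\lim(\theta_t-\tilde\theta(s))$. The last term tends to zero, so $L(\tilde\theta+e)\to0$. Therefore $\theta_t\to\theta^*$ and $F(x_t)\to0$. ∎

## Appendix D. Proof of Theorem 4

**Part 1.** Let $D(\theta)=\Phi(\theta^*)-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta^*-\theta\rangle\ge0$. Its gradient is $\nabla^2\Phi(\theta)(\theta-\theta^*)$. By (2),
$$\langle\nabla D,P\bar g_t\rangle=\varphi\,\langle\theta_t-\theta^*,\bar g_t\rangle\le-\tfrac\epsilon2\,\varphi\,F(\theta_t).$$
Until the iterates leave a fixed ball, the conditional mean of $D(\theta_{t+1})$ is thus at most $D(\theta_t)-c\eta_tF(\theta_t)+C\eta_t^2$, for constants $c,C>0$. Summing expectations shows that $\sum_t\eta_tF(\theta_t)<\infty$ almost surely on the event that they never leave.

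On that event, $\liminf F(\theta_t)=0$ and $|F(\theta_{t+1})-F(\theta_t)|=O(\eta_t)$. Each late passage of $F$ from a level $u>0$ to $2u$ therefore adds a fixed amount to the sum, so there are finitely many. Hence $F(\theta_t)\to0$. Take the union over balls of integer radius.

**Part 2.** For $E\in\mathbb R^n$, define the one-form $\alpha_E=\langle E,P^{-1}\mathrm d\theta\rangle$, so that $\alpha_E(Pg)=\langle E,g\rangle$.

*Step 1: $\alpha_E\wedge\mathrm d\alpha_E\not\equiv0$ for some $E$.* Suppose not. At each point, define a skew bilinear map $K$ by $\langle E,K(g,g')\rangle=\mathrm d\alpha_E(Pg,Pg')$. The form $\mathrm d\alpha_E$ vanishes on $\ker\alpha_E$. So $K(g,g')$ is orthogonal to every $E\perp g,g'$, that is, $K(g,g')\in\operatorname{span}(g,g')$.

For $g\ne0$, every nonzero vector is then an eigenvector of the map induced by $K(g,\cdot)$ on $\mathbb R^n/\mathbb Rg$. That map is therefore the scalar $l(g)=\operatorname{tr}K(g,\cdot)/(n-1)$, which is linear in $g$ and smooth in $\theta$. For independent $g,g'$, the vector $K(g,g')-l(g)g'+l(g')g$ lies in $\mathbb Rg\cap\mathbb Rg'=\{0\}$. Hence $\mathrm d\alpha_E=\varpi\wedge\alpha_E$ for all $E$, where the one-form $\varpi$ is given by $\varpi(Pg)=l(g)$.

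Differentiating gives $\mathrm d\varpi\wedge\alpha_E=0$ for all $E$. The $\alpha_E$ range over all covectors and $n\ge3$, so $\mathrm d\varpi=0$. Write $\varpi=-\mathrm d\log\varphi$. Then every $\varphi\alpha_E$ is closed, so each row of the symmetric matrix $\varphi P^{-1}$ is a gradient. It follows that $\varphi P^{-1}=\nabla^2\Phi$ for some $\Phi$, contrary to the hypothesis.

*Step 2: a loop.* Fix such an $E$ and write $\alpha=\alpha_E$. Let $\Omega=\alpha\wedge\mathrm d\alpha$ be nonzero at $\theta^\circ$. Contracting $\alpha\wedge\Omega=0$ with $E$ gives $\alpha(E)\,\Omega=\alpha\wedge\Omega(E,\cdot,\cdot)$, and $\alpha(E)>0$. So $\Omega$ is nonzero on some three-dimensional subspace $\mathcal V\ni E$, at $\theta^\circ$ and nearby. As $n\ge4$, we may assume $\theta^\circ\notin\mathcal V$. Choose $\psi\perp\mathcal V$ with $\langle\psi,\theta^\circ\rangle=1$, and put $\rho=\langle\psi,\theta\rangle$.

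Darboux's theorem (Geiges 2008, Section 2.5) states that a one-form on a three-manifold with $\alpha\wedge\mathrm d\alpha\ne0$ equals $\mathrm du_3+u_1\mathrm du_2-u_2\mathrm du_1$ in suitable local coordinates. Apply it on $\theta^\circ+\mathcal V$. A small circle $\Gamma$ around the origin of the plane $u_3=0$, suitably oriented, has $\alpha>0$ on its tangent. It lies in $\{\rho=1\}$.

*Step 3: the instance.* Take tubular coordinates $(\vartheta,\nu)\in S^1\times\mathbb R^{n-2}$ around $\Gamma$ inside $\{\rho=1\}$. Extend them to be constant along the flow of $P\psi$, which is transverse to this hyperplane. Then $(\vartheta,\nu,\rho)$ are coordinates near $\Gamma$.

Let $Y$ be the field $\dot\vartheta=1$, $\dot\nu=-\nu$, $\dot\rho=0$. For small $r$, we have $\alpha(Y)>0$ on $Q=\{\|\nu\|\le r,\ |\rho-1|\le r\}$. There, $H=P^{-1}Y/\alpha(Y)$ satisfies $\langle H,E\rangle=1$.

Apply Lemma 2 to $H-E/\|E\|^2$, with $\beta=1-\epsilon$ and accuracy $\delta$. Use Lemma 3 with the switches $(\chi_i-c_i\psi,\,b_i)$, with $\phi_0=0$ and with $p_1=p_2=E/\|E\|^2$. Choose $\omega_1\le r$ with $\omega_1\max_i|c_i|\le\omega/4$, and let $Q_1=Q\cap\{|\rho-1|\le\omega_1\}$.

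*Step 4: trapping.* Start at an interior point $\theta_1$ of $Q_1$. Let $\tilde\theta$ interpolate the points $\theta_1+\gamma\sum_{i<t}\eta_iP(\theta_i)\bar g_i$, with round $t$ lasting time $\tau^2\gamma\eta_t/4$. Stop when $\theta_t$ leaves a fixed ball whose interior contains $Q$. By Doob's inequality, $\|\theta_t-\tilde\theta\|\le\sqrt\gamma$ until then, with high probability.

While $\tilde\theta\in Q_1$, Lemmas 2 and 3 give
$$\dot{\tilde\theta}=\frac Y{\alpha(Y)}+\lambda(1-\rho)P\psi+O(\delta),$$
once $\tau$ and then $\gamma$ are small. The constant depends only on $P$ and $Q$.

The middle term moves neither $\vartheta$ nor $\nu$. So for small $\delta$, the angle $\vartheta$ increases at a rate bounded below, and the velocity points strictly inward on $\|\nu\|=r$. For large $\lambda$, it also points strictly inward on $|\rho-1|=\omega_1$. We choose $\delta,\omega_1,\lambda,\tau,\gamma$ in this order. The path then stays in $Q_1$ and winds around it forever, so the iterates are bounded and do not converge.

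Finally, the main context has probability $1-O(\tau)$. Both of its means equal $1$, while both predictions are $\frac12+O(\tau^2)$. Hence $F(\theta_t)\ge\frac12-O(\tau)\ge\frac13$ for all $t$. ∎
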